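\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\steps}[1]{\|#1\|}
\newcommand{\rhobar}{\bar{\rho}}

\title{The Exact Price of Universal Utility for Private Sum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A differentially private statistic is published once and then read by users with different priors and loss functions. Ghosh, Roughgarden, and Sundararajan proved that for a count query this costs the users nothing: after post-processing, the geometric mechanism is optimal for all of them. Brenner and Nissim proved that no mechanism has this property for sums of non-binary values, and asked for an approximate guarantee.

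We determine the best such guarantee exactly. Our main result is: for a sum of values in $\{0,\ldots,\Delta\}$ and privacy level $\alpha=e^{-\epsilon}$, a single $\alpha$-differentially private {\em staircase mechanism} gives every user, after post-processing, at most
\[
\rho=\frac{\Delta(1+\alpha)}{1+(2\Delta-1)\alpha}
\]
times the expected loss of the best oblivious $\alpha$-differentially private mechanism designed for that user. For every $\Delta$ and $\alpha$, no smaller factor is achievable on large databases. The factor is always below $(1+e^\epsilon)/2$, and the case $\Delta=1$, where $\rho=1$, is the theorem for count queries.

We also determine how much privacy must be given up to lower the factor. At privacy level $\Delta^{-\gamma}$, the best factor relative to the same benchmark tends to $\max\{1,(1-\gamma)(1+e^\epsilon)/2\}$ as $\Delta\to\infty$. Factor exactly $1$ becomes possible at a privacy budget of $(\tanh(\epsilon/2)+o(1))\ln\Delta$.
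\end{abstract}

\section{Introduction}

Many published statistics are totals: the income of a region, the number of children in a district, the days that patients spent in a hospital. Differential privacy~\cite{DMNS} protects the individuals behind such a total by requiring it to be randomized. The best way to randomize depends on what the reader already knows and on which errors the reader cares about. The publisher rarely knows either, and cannot answer each reader separately without weakening privacy. When every individual contributes $0$ or $1$, Ghosh, Roughgarden, and Sundararajan~\cite{GRS} showed that one mechanism is optimal for all readers at once. As soon as an individual can also contribute $2$, Brenner and Nissim~\cite{BN} showed that none is. Their result does not say whether the unavoidable sacrifice is small, large, or unbounded. \emph{This paper finds the exact size of that sacrifice, for every range of contributions and every privacy level, together with a mechanism that attains it.}

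\section{Model}

We use the model of~\cite{GRS}, with sums in place of counts.

\subsection{Differential Privacy}

A database $d$ has $n\ge1$ rows, each in $\{0,\ldots,\Delta\}$ for an integer $\Delta\ge1$. The \emph{sum query} $f$ adds up the rows, so its result lies in $N=\{0,\ldots,n\Delta\}$. Count queries correspond to $\Delta=1$. Databases that differ in at most one row are \emph{neighbors}.

A mechanism $x$ has a countable range and gives response $r$ on database $d$ with probability $x_{dr}$. For $\alpha\in(0,1)$, it is \emph{$\alpha$-differentially private} if $x_{d'r}\ge\alpha x_{dr}$ for all neighbors $d,d'$ and all $r$. We call $\epsilon=\ln(1/\alpha)$ the \emph{budget}. The mechanism is \emph{oblivious} if $x_{dr}$ depends on $d$ only through $i=f(d)$, and we then write $x_{ir}$. Mechanisms are oblivious everywhere except in Section~\ref{sec:oblivious}.

Two results $i,j\in N$ arise from some pair of neighbors exactly when $|i-j|\le\Delta$. For an integer $z$, put
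\[
\steps{z}=\lceil |z|/\Delta\rceil .
\]
An oblivious mechanism is then $\alpha$-differentially private if and only if
\begin{equation}\label{eq:dp}
x_{jr}\ge\alpha^{\steps{i-j}}\,x_{ir}\qquad\text{for all } i,j\in N \text{ and all } r .
\end{equation}

\begin{example}[Staircase Mechanism]
The \emph{$\alpha$-staircase mechanism} $x^S$ responds to the result $i$ with $i+Z$, where for every integer $z$
\[
\Pr[Z=z]=w\,\alpha^{\steps{z}},\qquad w=\frac{1-\alpha}{1+(2\Delta-1)\alpha}.
\]
It satisfies~\eqref{eq:dp} because $\steps{\cdot}$ obeys the triangle inequality. It is the member of the discrete staircase family of Geng and Viswanath~\cite{GV} whose top step is a single point. For $\Delta=1$ it is the geometric mechanism.
\end{example}

\subsection{Utility Model}

A \emph{user} $u$ consists of a prior $\{p_i\}$ on $N$ and a loss function $l(i,r)\ge0$ that is \emph{monotone}: $l(i,r)\le l(i,r')$ whenever $|i-r|\le|i-r'|$. The dependence on $i$ is unrestricted. The \emph{binary loss} is $0$ for $r=i$ and $1$ otherwise. The expected loss of $u$ under a mechanism $x$ with range $N$ is
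\begin{equation}\label{eq:utility}
\sum_{i\in N}p_i\sum_{r\in N}x_{ir}\,l(i,r).
\end{equation}
Our benchmark $\OPT_u$ is the minimum of~\eqref{eq:utility} over all oblivious, $\alpha$-differentially private mechanisms with range $N$.

\subsection{User Post-Processing}

A \emph{remap} $y$ is a possibly randomized function from the range of $x$ to $N$, and $y\circ x$ denotes the mechanism that applies $y$ to the response of $x$. Let $\loss_u(x)$ be the least expected loss of $u$ under $y\circ x$, over all remaps $y$. It is attained by a deterministic remap, which minimizes the posterior expected loss for each response. We say that $x$ is \emph{universally $c$-optimal} if
\[
\loss_u(x)\le c\cdot\OPT_u\qquad\text{for every user } u .
\]
A user with constant positive loss shows that $c\ge1$.

\begin{example}[Post-Processing Leaves a Gap]\label{ex:gap}
Let $\Delta=2$ and $\alpha=1/2$, so that $w=1/5$. Take the user with binary loss and uniform prior on $\{0,1\}$. The raw response of $x^S$ is wrong with probability $4/5$. The optimal remap sends positive responses to $1$ and the others to $0$, and is wrong with probability $2/5$. Randomized response between $0$ and $1$, which is optimal for this user, is wrong with probability $1/3$. The ratio is $6/5$.
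\end{example}

\section{Main Result and Discussion}

Define
\begin{equation}\label{eq:rho}
\rhobar=\frac{1+\alpha}{2\alpha},\qquad
\rho=\frac{\Delta(1+\alpha)}{1+(2\Delta-1)\alpha}=(1-w)\,\rhobar=\Delta w\,\frac{1+\alpha}{1-\alpha}.
\end{equation}
We prove that \emph{the staircase mechanism serves all users within the factor $\rho$, and that this factor cannot be improved.}

\begin{theorem}[Main Result]\label{thm:main}
Let $\Delta\ge1$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For every database size $n$, the $\alpha$-staircase mechanism is universally $\rho$-optimal.
\item[(b)] If an $\alpha$-differentially private mechanism for databases of size $n$ is universally $c$-optimal, then $c\ge\rho-O(\log n/n)$ as $n\to\infty$. The implied constant depends only on $\alpha$ and $\Delta$. This holds even if we consider only users with binary loss and two-point priors.
\end{enumerate}
\end{theorem}

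For $\Delta=1$ we have $\rho=1$, and part (a) is the main theorem of~\cite{GRS}. For $\Delta\ge2$ we have $\rho>1$, and part (b) gives the exact quantitative form, for large databases, of the impossibility for sums in~\cite{BN}. In the setting of Example~\ref{ex:gap}, no user fares worse than the ratio $6/5$, and no mechanism guarantees a smaller ratio for all $n$.

The mechanism and the benchmark have the same privacy level. The factor does not depend on $n$, on the prior, or on the scale of the losses, and there is no additive error. Moreover $\rho\le\min\{\Delta,\rhobar\}$. At $\alpha=0.9$, for instance, every user is within $6\%$ of its optimum, whatever $\Delta$ is. The proof of (a) bounds the loss separately for each true result (Corollary~\ref{cor:pointwise}), so it also covers the minimax users of Gupte and Sundararajan~\cite{GS}.

A publisher could instead give up some privacy in order to bring the users closer to $\OPT_u$. Our second theorem finds the rate of exchange for large $\Delta$. The benchmark $\OPT_u$ stays at level $\alpha$. Let $c^*(n,\Delta,\beta)$ be the infimum of the $c$ for which some $\beta$-differentially private mechanism is universally $c$-optimal.

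\begin{theorem}[Relaxed Privacy]\label{thm:relax}
Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$. Uniformly in $n\ge1$,
\[
\lim_{\Delta\to\infty}c^*(n,\Delta,\Delta^{-\gamma})=\max\{1,\ (1-\gamma)\rhobar\}.
\]
If $\gamma>(1-\alpha)/(1+\alpha)$, then for all sufficiently large $\Delta$ and all $n$, some $\Delta^{-\gamma}$-differentially private mechanism is universally $1$-optimal.
\end{theorem}

Since $(1-\alpha)/(1+\alpha)=\tanh(\epsilon/2)$, the budget needed to restore the exact guarantee of~\cite{GRS} is $(\tanh(\epsilon/2)+o(1))\ln\Delta$. At the other end, a budget of $o(\ln\Delta)$ improves on the staircase mechanism's factor by only $o(1)$.

\section{Related Work}

Ghosh, Roughgarden, and Sundararajan~\cite{GRS} proved their theorem by analyzing the vertices of a linear program, and asked whether it extends to other queries. For counts, it has been extended to minimax users by Gupte and Sundararajan~\cite{GS} and to monotone decision problems by Schmutte and Yoder~\cite{SY}. The latter also show that non-oblivious mechanisms can help with sums when the user has a prior over databases.

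Brenner and Nissim~\cite{BN} ruled out universally optimal mechanisms for sums, histograms, and bundles of counts, and proposed looking for approximate versions. ElSalamouny, Chatzikokolakis, and Palamidessi~\cite{ECP} recover exact optimality by restricting the priors. Fernandes, McIver, Palamidessi, and Ding~\cite{FMPD} study which loss functions admit it. Fernandes, McIver, and Morgan~\cite{FMM} show that the Laplace mechanism is universally optimal for a real-valued result when privacy loss must be proportional to the distance between results. That requirement excludes competitors, such as randomized response in Example~\ref{ex:gap}, that spend the whole budget on separating two nearby results. We keep all priors, all monotone losses, and all oblivious competitors.

Staircase noise is due to Geng and Viswanath~\cite{GV} and to Soria-Comas and Domingo-Ferrer~\cite{SD}. Geng and Viswanath show that for a given cost of noise, with no prior, some staircase is optimal, and that its shape depends on the cost. The mechanism in Theorem~\ref{thm:main} is thus known; our contribution is its guarantee for all users and the matching lower bound.

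The closest quantitative work that we know of is by Zhang~\cite{Zhang}, who studies one locally private release of a state with $K$ values. This corresponds to $n=1$ and $K=\Delta+1$. Zhang measures the fraction of the \emph{value of information} that is retained, shows that the best fraction is $1/(2^{K-1}-1)$ for all tasks and $1/(K-1)$ for ordered two-action tasks, and also bounds the additive gap. We measure expected loss, as in~\cite{GRS}, and allow any $n$.

Several of our tools are borrowed. The function $F$ of Section~\ref{sec:proof} is the Tulap distribution function of Awan and Slavkovi\'c~\cite{AS}, and Lemma~\ref{lem:shift} is a case of the characterization of private tests by Awan and Vadhan~\cite{AV}. Replacing a procedure by a threshold rule through matching of tail probabilities goes back to Karlin and Rubin~\cite{KR} and Lehmann~\cite{Lehmann}. In Section~\ref{sec:relax}, the marking of cells is the unary encoding used in RAPPOR~\cite{EPK}. The lower bound there weights threshold problems by a Hilbert kernel, as Srinivasan and Yehudayoff~\cite{SrY} do for the discrepancy of greater-than. Lemma~\ref{lem:hilbert} is a discrete variant of the classical analysis of the Hilbert transform of an indicator function~\cite{SW}.

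\section{Proof of Main Result}\label{sec:proof}

We prove Theorem~\ref{thm:main} in three steps.

\begin{enumerate}
\item Given any competing mechanism, we construct a threshold remap of an additive-noise mechanism. It matches the competitor within a factor $c$, provided the noise satisfies one inequality between distribution functions.
\item We verify this inequality for staircase noise with $c=\rho$, which proves (a).
\item We show that every private mechanism confuses some pair of distant results too often, which proves (b).
\end{enumerate}

Let $G$ be two-sided geometric, with $\Pr[G=k]=\frac{1-\alpha}{1+\alpha}\alpha^{|k|}$, and let $U$ be an independent uniform variable on $[-\frac12,\frac12]$. Let $F$ be the distribution function of $G+U$. Thus
\begin{equation}\label{eq:F}
F'(v)=\tfrac{1-\alpha}{1+\alpha}\,\alpha^{|k|}\qquad\text{for } v\in(k-\tfrac12,k+\tfrac12),\ k\in\mathbb Z .
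\end{equation}
The function $F$ is continuous and strictly increasing, and $F(-v)=1-F(v)$. Put $F^{-1}(0)=-\infty$ and $F^{-1}(1)=\infty$.

\begin{lemma}\label{lem:shift}
Let $a$ and $b$ be the probabilities that an $\alpha$-differentially private mechanism assigns to one set of responses on two neighboring databases. Then $F^{-1}(b)\le F^{-1}(a)+1$.
\end{lemma}

\begin{proof}
If $a\in\{0,1\}$ then $b=a$. Otherwise let $v=F^{-1}(a)$. If $v\le-\frac12$, integrating~\eqref{eq:F} over the lower tail gives $F(v+1)=F(v)/\alpha=a/\alpha\ge b$. If $v\ge-\frac12$, integrating over the upper tail gives $1-F(v+1)=\alpha(1-a)\le1-b$.
\end{proof}

Let $x$ be a stochastic matrix indexed by $N\times N$ whose rows have a common support. For $0\le r<n\Delta$ define
\[
Q_r(i)=\sum_{r'>r}x_{ir'},\qquad g_r(i)=F^{-1}(Q_r(i)).
\]
For each $r$, the function $g_r$ is finite everywhere, identically $-\infty$, or identically $\infty$. The next lemma carries out the first step.

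\begin{lemma}\label{lem:remap}
Suppose that for some $\sigma\ge0$,
\begin{equation}\label{eq:slope}
g_r(j)\le g_r(i)+\frac{j-i}{\Delta}+2\sigma\qquad\text{for all } r \text{ and all } i<j .
\end{equation}
Let $W$ be a symmetric random variable whose distribution function $H$ is continuous and satisfies, for some $c\ge1$,
\begin{equation}\label{eq:cdf}
H(\Delta(v+\sigma))\le c\,F(v)\qquad\text{for all real } v .
\end{equation}
Then there is a map $\phi:\mathbb R\to N$ such that for every $i\in N$ and every monotone loss $l$,
\[
\E\, l(i,\phi(i+W))\le c\sum_{r}x_{ir}\,l(i,r).
\]
\end{lemma}

\begin{proof}
For $0\le r<n\Delta$ define the threshold
\[
\theta_r=\max_{0\le i\le r}\bigl(i-\Delta g_r(i)\bigr)-\Delta\sigma\ \in[-\infty,\infty].
\]
As $r$ grows, each $g_r(i)$ can only decrease and the maximum ranges over more terms. So $\theta_r$ is nondecreasing in $r$. Let $\phi(t)$ be the number of indices $r$ with $\theta_r<t$. Then $\phi(t)>r$ if and only if $t>\theta_r$.

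We bound the two tails of $\phi$. If $i\le r$, then $i-\theta_r\le\Delta(g_r(i)+\sigma)$. By the symmetry of $W$ and~\eqref{eq:cdf},
\begin{equation}\label{eq:up}
\Pr[\phi(i+W)>r]=H(i-\theta_r)\le c\,F(g_r(i))=c\,Q_r(i).
\end{equation}
If $j>r$, then~\eqref{eq:slope} gives $i-\Delta g_r(i)\le j-\Delta g_r(j)+2\Delta\sigma$ for every $i\le r$. Hence $\theta_r-j\le\Delta(-g_r(j)+\sigma)$, and
\begin{equation}\label{eq:down}
\Pr[\phi(j+W)\le r]=H(\theta_r-j)\le c\,F(-g_r(j))=c\,(1-Q_r(j)).
\end{equation}
Both bounds also hold when $g_r$ is infinite, since then $\Pr[\phi(i+W)>r]=Q_r(i)$ for all $i$.

Finally, for all $i,r'\in N$,
\begin{align*}
l(i,r')=l(i,i)&+\sum_{i\le r<n\Delta}\bigl(l(i,r+1)-l(i,r)\bigr)\mathbf 1[r'>r]\\
&+\sum_{0\le r<i}\bigl(l(i,r)-l(i,r+1)\bigr)\mathbf 1[r'\le r].
\end{align*}
All coefficients are nonnegative. Take expectations and apply~\eqref{eq:up} and~\eqref{eq:down} term by term.
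\end{proof}

The second step is a comparison of densities.

\begin{lemma}\label{lem:density}
Let $W=Z+U$, where $Z$ is staircase noise and $U$ is an independent uniform variable on $[-\frac12,\frac12]$. Then~\eqref{eq:cdf} holds with $\sigma=(\Delta-1)/(2\Delta)$ and $c=\rho$.
\end{lemma}

\begin{proof}
Both sides of~\eqref{eq:cdf} are continuous, piecewise linear, and vanish at $-\infty$. It suffices to compare their derivatives where these exist. For $v\in(k-\frac12,k+\frac12)$, the point $\Delta(v+\sigma)$ lies in $(k\Delta-\frac12,\,k\Delta+\Delta-\frac12)$. Its nearest integer $z$ therefore lies in $\{k\Delta,\ldots,k\Delta+\Delta-1\}$. We have $\steps z\ge k$ if $k\ge0$, and $\steps z=|k|$ if $k<0$. By~\eqref{eq:rho} and~\eqref{eq:F}, the derivative of the left side is
\[
\Delta w\,\alpha^{\steps z}\le\Delta w\,\alpha^{|k|}=\rho F'(v).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:pointwise}
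For every $\alpha$-differentially private mechanism $x$ with range $N$ there is a remap $y$ such that, for every $i\in N$ and every monotone loss $l$,
\[
\sum_r(y\circ x^S)_{ir}\,l(i,r)\le\rho\sum_r x_{ir}\,l(i,r).
\]
\end{corollary}

\begin{proof}
For $i<j$, apply Lemma~\ref{lem:shift} along $\steps{j-i}$ steps of length at most $\Delta$ to get
\[
g_r(j)\le g_r(i)+\steps{j-i}\le g_r(i)+\frac{j-i}\Delta+\frac{\Delta-1}\Delta .
\]
This is~\eqref{eq:slope} with $\sigma=(\Delta-1)/(2\Delta)$. Let $y$ add $U$ to the response of $x^S$ and then apply the map $\phi$ given by Lemmas~\ref{lem:remap} and~\ref{lem:density}.
\end{proof}

Taking $x$ to be optimal for the user proves Theorem~\ref{thm:main}(a).

We turn to the third step. For $m\ge1$, an \emph{$m$-pair user} has binary loss and a prior that is uniform on two results $a,b\in N$ with $b-a=2m\Delta+1$. For this user and any mechanism $x$,
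\begin{equation}\label{eq:overlap}
\loss_u(x)=\frac12\sum_r\min\{x_{ar},x_{br}\}.
\end{equation}

\begin{lemma}\label{lem:pairopt}
Every $m$-pair user has $\OPT_u\le\alpha^{m+1}/(1+\alpha)$.
\end{lemma}

\begin{proof}
Let $k(i)=\lceil(i-a)/\Delta\rceil-m$. Then $k(a)=-m$, $k(b)=m+1$, and $k$ changes by at most $1$ between results at distance at most $\Delta$. The mechanism that answers $b$ if $k(i)+G\ge1$, and $a$ otherwise, is therefore $\alpha$-differentially private. On each of $a$ and $b$ it errs with probability $\Pr[G\ge m+1]=\alpha^{m+1}/(1+\alpha)$.
\end{proof}

We bound~\eqref{eq:overlap} from below one column of $x$ at a time. A column can have many local maxima, and the next lemma shows that these do not help. For $n>2m$ let
\[
V=\{m\Delta,\ldots,(n-m)\Delta\},\qquad
w_m=\Bigl(\sum_{|z|\le m\Delta}\alpha^{\steps z}\Bigr)^{-1}=\frac{w}{1-(1-w)\alpha^m}.
\]

\begin{lemma}\label{lem:column}
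Let $h:N\to[0,\infty)$ satisfy $h(j)\ge\alpha^{\steps{i-j}}h(i)$ for all $i,j$. Then
\[
\sum_{v:\ v,\,v+1\in V}\min\{h(v-m\Delta),\,h(v+1+m\Delta)\}\ \ge\ \alpha^m\Bigl(\sum_{i\in V}h(i)-w_m\sum_{i\in N}h(i)\Bigr).
\]
\end{lemma}

\begin{proof}
Rank the elements of $V$ by their $h$-values, breaking ties by position. Call an element a \emph{peak} if it outranks every other element of $V$ within distance $2m\Delta$. Distinct peaks are more than $2m\Delta$ apart. So the intervals of radius $m\Delta$ around the peaks are disjoint, and they lie in $N$. The sum of $h$ over the interval around a peak $v$ is at least $h(v)/w_m$. Therefore
\begin{equation}\label{eq:peaks}
\sum_{\text{peaks } v}h(v)\le w_m\sum_{i\in N}h(i).
\end{equation}

For $t\ge0$ let $A_t=\{v\in V:h(v)>t\}$. Split $A_t$ into \emph{clusters} by cutting wherever consecutive elements are more than $2m\Delta$ apart. The top-ranked element of each cluster is a peak, because any element of $V$ within distance $2m\Delta$ of it is in the same cluster or outside $A_t$.

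Suppose $v\in A_t$ is not the rightmost element of its cluster, and let $v'$ be the next element. Then $v+1\le v'\le v+2m\Delta$. Hence $v+1\in V$, and $v'$ is within $m\Delta$ of $v+1+m\Delta$. It follows that
\[
\alpha^{-m}\min\{h(v-m\Delta),\,h(v+1+m\Delta)\}\ge\min\{h(v),h(v')\}>t .
\]
The number of $v$ for which the left side exceeds $t$ is thus at least $|A_t|$ minus the number of peaks in $A_t$. Integrate over $t\ge0$ and use~\eqref{eq:peaks}.
\end{proof}

\begin{lemma}\label{lem:hard}
If $n>2m$ and $x$ is $\alpha$-differentially private, then some $m$-pair user $u$ has
\[
\loss_u(x)\ge\frac{\alpha^m}{2}\Bigl(1-\frac{w_m\,n}{n-2m}\Bigr).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:column} to every column of $x$ and add. By~\eqref{eq:overlap}, the left side becomes twice the total loss of $(n-2m)\Delta$ different $m$-pair users. Rows of $x$ sum to one and $w_m\le1$, so the right side becomes
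\[
\alpha^m(|V|-w_m|N|)\ge\alpha^m\bigl((n-2m)\Delta-w_m\,n\Delta\bigr).
\]
One of these users has at least the average loss.
\end{proof}

By Lemmas~\ref{lem:pairopt} and~\ref{lem:hard}, every universally $c$-optimal, $\alpha$-differentially private mechanism has
\[
c\ge\rhobar\Bigl(1-\frac{w_m\,n}{n-2m}\Bigr).
\]
Take $m=\lceil\log_{1/\alpha}n\rceil$. Then $w_m=w+O(1/n)$, and the right side is $(1-w)\rhobar-O(\log n/n)$. By~\eqref{eq:rho}, this proves Theorem~\ref{thm:main}(b).

\section{Discussion}

\subsection{Uniqueness}

Would a more familiar noise distribution do as well? Geometric noise with parameter $\alpha^{1/\Delta}$ does not. For the user with binary loss and uniform prior on $\{0,1\}$, its loss is $1/(1+\alpha^{-1/\Delta})$, while $\OPT_u=1/(1+\alpha^{-1})$. For $\Delta\ge2$ the ratio is unbounded as $\alpha\to0$, whereas $\rho\le\Delta$. In fact, no other integer-valued noise attains $\rho$.

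\begin{theorem}\label{thm:unique}
Let $h$ be a distribution on the integers. Suppose that adding noise drawn from $h$ is $\alpha$-differentially private and universally $\rho$-optimal for every $n$. Then $h$ is a translate of the staircase distribution.
\end{theorem}

\begin{proof}
Privacy gives $h(z')\ge\alpha^{\steps{z-z'}}h(z)$ for all integers $z,z'$. Let $z_0$ maximize $h$. By~\eqref{eq:overlap}, an $m$-pair user has loss
\[
\frac12\sum_{v\in\mathbb Z}\min\{h(v-m\Delta),\,h(v+1+m\Delta)\}.
\]
For $z_0-2m\Delta\le v<z_0$, the summand is at least $\alpha^m\min\{h(v),h(z_0)\}=\alpha^mh(v)$. For $z_0\le v<z_0+2m\Delta$, it is at least $\alpha^m\min\{h(z_0),h(v+1)\}=\alpha^mh(v+1)$. Lemma~\ref{lem:pairopt} now gives
\[
\rho\ge\rhobar\sum_{0<|z|\le2m\Delta}h(z_0+z).
\]
Letting $m\to\infty$ and using $\rho=(1-w)\rhobar$, we get $h(z_0)\ge w$. Hence $h(z_0+z)\ge w\alpha^{\steps z}$ for all $z$. Both sides sum to one, so they are equal.
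\end{proof}

The Laplace mechanism, whose range is continuous, attains the limiting factor $\rhobar=\lim_{\Delta\to\infty}\rho$. So it has the best guarantee that does not depend on $\Delta$ or $n$.

\begin{proposition}
Adding noise with density $\frac{\epsilon}{2\Delta}e^{-\epsilon|t|/\Delta}$ is universally $\rhobar$-optimal for all $n$ and $\Delta$.
\end{proposition}

\begin{proof}
Every competitor satisfies~\eqref{eq:slope} with $\sigma=\frac12$, so it suffices to check~\eqref{eq:cdf} with $\sigma=\frac12$ and $c=\rhobar$. At $v=-k-\frac12$, for an integer $k\ge0$, both sides equal $\alpha^k/2$. Between consecutive such points the left side is convex and the right side is linear. This settles $v\le-\frac12$. For $v\in(k-\frac12,k+\frac12)$ with $k\ge0$, the left side has derivative
\[
\frac\epsilon2\,\alpha^{v+1/2}\le\frac{e^\epsilon-1}2\,\alpha^k=\rhobar F'(v).\qedhere
\]
\end{proof}

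\subsection{Obliviousness}\label{sec:oblivious}

Could a publisher beat $\rho$ by looking at the whole database? Following~\cite{GRS}, we evaluate a non-oblivious mechanism under the worst prior over databases that is consistent with the user's prior over results. This replaces~\eqref{eq:utility} by
\begin{equation}\label{eq:worst}
\sum_{i\in N}p_i\max_{d:\,f(d)=i}\ \sum_{r\in N}x_{dr}\,l(i,r),
\end{equation}
and we define $\loss_u(x)$ accordingly. Nothing changes for oblivious mechanisms.

\begin{proposition}\label{prop:oblivious}
Fix $\Delta$, $\alpha$, and $1\le c<\rho$. For all sufficiently large $n$, no $\alpha$-differentially private mechanism, oblivious or not, is universally $c$-optimal.
\end{proposition}

\begin{proof}
The bound of Lemma~\ref{lem:hard} is continuous in the privacy level. By the end of Section~\ref{sec:proof}, we can therefore choose $m$, $n'>2m$, $\alpha'\in(0,\alpha)$, and $\eta\in(0,1)$ so that this bound, at size $n'$ and level $\alpha'$, exceeds $c\,\alpha^{m+1}/(1+\alpha)+\eta$.

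Let $K$ be a large integer and $n\ge2K\Delta$. For $k\in\mathbb Z^\Delta$, define a database $d(k)$ with $\Delta$ blocks of $2K$ rows. In block $s$, the first $K+k_s$ rows equal $s$, where $K+k_s$ is clipped to $[0,2K]$. All other rows of the database are $0$. When no clipping occurs, $f(d(k))=f_0+\sum_s sk_s$, where $f_0=K\Delta(\Delta+1)/2$.

Let $x$ be any $\alpha$-differentially private mechanism for size $n$. We define an oblivious mechanism $x'$ for size $n'$. On the result $i$, it draws independent two-sided geometric variables $\xi_2,\ldots,\xi_\Delta$ with parameter $\alpha'/\alpha$, and runs $x$ on
\[
d\Bigl(i-\sum_{s\ge2}s\xi_s,\ \xi_2,\ldots,\xi_\Delta\Bigr).
\]
Increasing $i$ by $1$, with $\xi$ fixed, changes at most one row of this database. So does increasing $i$ by $s\in\{2,\ldots,\Delta\}$ while increasing $\xi_s$ by $1$, and this changes the probability of $\xi$ by a factor between $\alpha'/\alpha$ and $\alpha/\alpha'$. Hence $x'$ is $\alpha'$-differentially private. Choose $K$ so that, for each $i\le n'\Delta$, clipping has probability at most $\eta$. This choice does not depend on $x$ or $n$.

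Lemma~\ref{lem:hard} gives a pair $a,b$ for $x'$. Let $u$ be the $m$-pair user on $f_0+a$ and $f_0+b$. Any remap of $x$ yields, after subtracting $f_0$, a rule for guessing $a$ or $b$ from the response of $x'$. Its error probability exceeds the value~\eqref{eq:worst} of the remapped $x$ by at most $\eta$. Therefore $\loss_u(x)>c\,\alpha^{m+1}/(1+\alpha)\ge c\cdot\OPT_u$.
\end{proof}

One can also allow the \emph{competitor} to be non-oblivious. The staircase mechanism then still has a factor independent of $n$, though we do not claim that this one is tight.

\begin{proposition}\label{prop:competitor}
For every user $u$ and every $\alpha$-differentially private mechanism $x$ with range $N$, oblivious or not, $\loss_u(x^S)$ is at most $\rho/\alpha$ times the value~\eqref{eq:worst} of $x$.
\end{proposition}

\begin{proof}
Let $d_i$ be the database of the form $(\Delta,\ldots,\Delta,s,0,\ldots,0)$ with sum $i$. The databases $d_i$ and $d_j$ differ in at most $\steps{j-i}+1$ rows. By Lemma~\ref{lem:shift}, the matrix $(x_{d_ir})$ satisfies~\eqref{eq:slope} with $\sigma=\frac{\Delta-1}{2\Delta}+\frac12$. For this $\sigma$, Lemma~\ref{lem:density} and~\eqref{eq:F} give
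\[
H(\Delta(v+\sigma))\le\rho F(v+\tfrac12)\le\rho F(v+1)\le(\rho/\alpha)F(v).
\]
Apply Lemma~\ref{lem:remap} and average over the prior.
\end{proof}

\subsection{Relaxed Privacy}\label{sec:relax}

We now prove Theorem~\ref{thm:relax}, beginning with the construction. The user will generate several candidate answers. A private sketch of the result then lets the user identify the best candidate with probability close to $\gamma$.

Fix $c\ge1$ with $c>(1-\gamma)\rhobar$, and put $C=(1+\alpha)/\alpha\ge\rhobar$. Choose the following constants in order. None of them depends on $n$ or $\Delta$.
\begin{itemize}
\item Positive integers $k,q$ such that $\pi=k/q$ satisfies $\pi<\gamma$ and $(1-\pi)\rhobar<c$. Put $b_0=1-\pi/(4C)$.
\item A positive integer $K$ with $b_0^K\le\frac12$ and $Cb_0^{K-1}+(1-\pi)\rhobar<c$.
\item A number $\eta\in(0,\pi/6]$ with
\begin{equation}\label{eq:params}
Cb_0^{K-1}+(1-\pi+2\eta)\rhobar+\eta(K+1)C\le c .
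\end{equation}
\item A positive integer $L$ with $\alpha^L\le\eta$.
\end{itemize}
Then set
\[
B=\lceil(L\Delta)^{1/q}\rceil+1,\qquad \mu=\frac{\eta}{3kB(K+1)^2}.
\]
For each \emph{scale} $s\in\{0,\ldots,q-1\}$, partition $N$ into \emph{cells} of $B^s$ consecutive integers, the last one possibly shorter.

\paragraph{The mechanism.} On the result $i$, release the following, independently:
\begin{enumerate}
\item two responses $Y_0,Y_*$ of the $\alpha$-staircase mechanism;
\item $K$ responses $Y_1,\ldots,Y_K$ of the $\alpha^2$-staircase mechanism;
\item a uniformly random set $J$ of $k$ scales, together with a set of \emph{marked} cells at each scale in $J$. Given $J$, cells are marked independently, with probability $1-\eta$ if they contain $i$ and with probability $\mu$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:sketchprivate}
For all sufficiently large $\Delta$ and all $n$, this mechanism is $\Delta^{-\gamma}$-differentially private.
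\end{lemma}

\begin{proof}
At each scale, changing $i$ affects the distribution of at most two marks. Their joint likelihood ratio is at most $\frac{1-\eta}{\mu}\cdot\frac{1-\mu}{\eta}\le\frac1{\eta\mu}$. The mechanism is therefore differentially private at level $\alpha^{2K+2}(\eta\mu)^k=\Omega(B^{-k})=\Omega(\Delta^{-\pi})$, and $\pi<\gamma$.
\end{proof}

\paragraph{The remap.} Let $x$ be an $\alpha$-differentially private competitor with range $N$. Form \emph{candidates} $r_0,\ldots,r_K$ as follows. Obtain $r_0$ from $Y_0$ by the remap of Corollary~\ref{cor:pointwise}. For $j\ge1$, draw $r_j$ from the row of $x$ indexed by the point of $N$ nearest to $Y_j$. The \emph{anchors} are $Y_*$ and the midpoints of all pairs of candidates; there are at most $(K+1)^2$ of them. A cell of scale $s\in J$ is \emph{inspected} if
\begin{enumerate}
\item[(i)] it has a point within distance $B^{s+1}$ of an anchor, and
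\item[(ii)] one candidate is a nearest candidate to every point of the cell.
\end{enumerate}
If some inspected cell is marked, take the first such cell in a fixed order and output its candidate from (ii). Otherwise output $r_0$.

Say that a \emph{hit} occurs if some inspected, marked cell contains $i$. Say that a \emph{false alarm} occurs if some inspected, marked cell does not contain $i$. In the absence of a false alarm, the output is a nearest candidate to $i$ if there is a hit, and is $r_0$ if there is not.

\begin{lemma}\label{lem:hit}
Conditioned on any values of the candidates, a hit has probability at least $\pi-2\eta$, and a false alarm has probability at most $\eta$.
\end{lemma}

\begin{proof}
For each anchor and scale, at most $2B+2\le3B$ cells satisfy (i). The set of inspected cells does not depend on the marks. So a false alarm has probability at most $3B\cdot k(K+1)^2\mu=\eta$.

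With probability at least $1-\alpha^L\ge1-\eta$ we have $|Y_*-i|\le L\Delta<B^q$. Assume this, and let $\delta<B^q$ be the distance from $i$ to the nearest anchor. If $\delta<B$, take $s=0$; the cell $\{i\}$ satisfies (i) and (ii). Otherwise take $s\le q-1$ with $B^s\le\delta<B^{s+1}$. The cell of scale $s$ that contains $i$ satisfies (i). All of its points are at distance less than $\delta$ from $i$, so they lie on the same side as $i$ of every midpoint, and (ii) holds too. The scale $s$ is determined by the anchors and $i$, so it belongs to $J$ with probability $\pi$. The cell is then marked with probability $1-\eta$. Finally, $(1-\eta)^2\pi\ge\pi-2\eta$.
\end{proof}

\begin{lemma}\label{lem:boost}
The mechanism above is universally $c$-optimal.
\end{lemma}

\begin{proof}
Fix $i\in N$ and $\tau\ge0$, and call an answer $r$ \emph{bad} if $|r-i|>\tau$. Let $T$ and $T'$ be the probabilities of a bad answer on the result $i$, under $x$ and under our remapped mechanism respectively. A monotone loss $l(i,\cdot)$ is a nonnegative combination of the constant $1$ and the indicators of such bad sets. Since $c\ge1$, it suffices to prove that $T'\le cT$.

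By Corollary~\ref{cor:pointwise}, $r_0$ is bad with probability at most $\rhobar T$. The candidates $r_1,\ldots,r_K$ are independent, and each is bad with the same probability $b$. Let $Z'$ be $\alpha^2$-staircase noise. Given $Z'\ne0$, the variable $\steps{Z'}$ equals $j\ge1$ with probability $(1-\alpha^2)\alpha^{2j-2}$. Therefore
\[
\E\,\alpha^{-\steps{Z'}}\le\sum_{j\ge1}(1-\alpha^2)\alpha^{j-2}=C,
\]
and $\E\,\alpha^{\steps{Z'}}\ge1/C$ by Jensen's inequality. Moving $Y_j$ to the nearest point of $N$ does not increase its distance from $i$. So~\eqref{eq:dp} yields
\begin{equation}\label{eq:b}
b\le CT,\qquad 1-b\ge(1-T)/C .
\end{equation}

Suppose first that $1-T\ge\pi/4$, so that $b\le b_0$. If the output is bad, then either all candidates are bad, or $r_0$ is bad and there is no hit, or some candidate is bad and there is a false alarm. By Lemma~\ref{lem:hit},
\[
T'\le b^K+(1-\pi+2\eta)\rhobar T+\eta(K+1)CT .
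\]
Since $b^K\le Cb_0^{K-1}T$, inequality~\eqref{eq:params} gives $T'\le cT$.

Suppose instead that $S=1-T<\pi/4$. The output is not bad if some candidate is not bad and there is a hit but no false alarm. By Lemma~\ref{lem:hit} and~\eqref{eq:b},
\[
1-T'\ge(\pi-3\eta)(1-b^K)\ge\frac\pi2\bigl(1-(1-S/C)^K\bigr).
\]
The last expression is concave in $S$, vanishes at $S=0$, and equals $\frac\pi2(1-b_0^K)\ge\frac\pi4$ at $S=\frac\pi4$. It is therefore at least $S$, and $T'\le T\le cT$.
\end{proof}

For the matching lower bound we use users who want to know on which side of a threshold the result lies. For an integer $z$ define
\[
\kappa(z)=\ln\Bigl|\frac{z+1/2}{z-1/2}\Bigr| .
\]
This function is odd, is positive for $z>0$, and satisfies $\sum_{z=1}^j\kappa(z)=\ln(2j+1)$.

\begin{lemma}\label{lem:hilbert}
For every $A\subseteq\{0,\ldots,\Delta\}$,
\[
\frac1{\Delta+1}\sum_{i=0}^\Delta\exp\Bigl(\sum_{t\in A}\kappa(i-t)\Bigr)\le7+2\ln\Delta .
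\]
\end{lemma}

\begin{proof}
Write the union of the intervals $[t-\frac12,t+\frac12]$, $t\in A$, as a disjoint union of intervals $[a_j,b_j]$ with $a_1<b_1<a_2<\cdots$. By telescoping, the $i$th summand equals $|P(i)|$, where
\[
P(z)=\prod_j\frac{z-a_j}{z-b_j}=1+\sum_j\frac{c_j}{z-b_j},\qquad
c_j=(b_j-a_j)\prod_{j'\ne j}\frac{b_j-a_{j'}}{b_j-b_{j'}} .
\]
Every $c_j$ is positive, because the intervals are disjoint. Comparing the coefficients of $1/z$ at infinity gives $\sum_jc_j=\sum_j(b_j-a_j)=|A|\le\Delta+1$. Each $b_j$ is a half-integer, so
\[
\sum_{i=0}^\Delta\frac1{|i-b_j|}\le2\sum_{z=0}^\Delta\frac1{z+1/2}\le6+2\ln\Delta .
\]
Now sum $|P(i)|\le1+\sum_jc_j/|i-b_j|$ over $i$.
\end{proof}

\begin{lemma}\label{lem:relaxlower}
For $\Delta\ge3$, $n\ge1$, and $\beta\in(0,1)$,
\[
c^*(n,\Delta,\beta)\ge\rhobar\Bigl(1-\frac{\ln(1/\beta)+\ln(7+2\ln\Delta)}{\ln\Delta-1}\Bigr).
\]
\end{lemma}

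\begin{proof}
For $t\in\{0,\ldots,\Delta\}$ let $\Lambda_t=\sum_{i=0}^\Delta|\kappa(i-t)|$. Let $u_t$ be the user with prior $p_i=|\kappa(i-t)|/\Lambda_t$ on $\{0,\ldots,\Delta\}$ and with the monotone loss
\[
l(i,r)=\begin{cases}\mathbf 1[\,|r-i|>t-i\,]&\text{if } i\le t,\\ \mathbf 1[\,|r-i|\ge i-t\,]&\text{if } i>t.\end{cases}
\]
For $i\le t$, the answer $t$ costs $0$ and every answer above $t$ costs $1$. For $i>t$, the answer $t+1$ costs $0$ and every answer at most $t$ costs $1$. Randomized response between $t$ and $t+1$ shows that $\OPT_{u_t}\le\alpha/(1+\alpha)$; for $t=\Delta$, the constant answer $\Delta$ does. Put
\[
\Lambda=\frac12\sum_t\Lambda_t=\sum_{0\le t<i\le\Delta}\kappa(i-t)=\sum_{j=0}^\Delta\ln(2j+1).
\]
Then $\Lambda\ge\ln((\Delta+1)!)\ge(\Delta+1)(\ln\Delta-1)$.

Let $x$ be $\beta$-differentially private, and fix an optimal deterministic remap for each $u_t$. For a response $r$, let $A_r$ be the set of $t$ whose remap sends $r$ to an answer above $t$. Let $S(i,r)=\sum_{t\in A_r}\kappa(i-t)$. Counting only the answers on the wrong side of $t$,
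\begin{align*}
\sum_t\Lambda_t\,\loss_{u_t}(x)
&\ge\sum_{i=0}^\Delta\sum_rx_{ir}\Bigl(\sum_{t<i,\ t\notin A_r}\kappa(i-t)+\sum_{t>i,\ t\in A_r}|\kappa(i-t)|\Bigr)\\
&=\Lambda-\sum_{i=0}^\Delta\sum_rx_{ir}\,S(i,r).
\end{align*}
Privacy gives $x_{ir}\le x_{0r}/\beta$ for $i\le\Delta$. By Jensen's inequality and Lemma~\ref{lem:hilbert},
\[
\frac1{\Delta+1}\sum_{i=0}^\Delta\sum_rx_{ir}\,S(i,r)
\le\ln\Bigl(\sum_r\frac{x_{0r}}\beta\cdot\frac1{\Delta+1}\sum_{i=0}^\Delta e^{S(i,r)}\Bigr)
\le\ln\frac{7+2\ln\Delta}\beta .
\]
Dividing by $\sum_t\Lambda_t=2\Lambda$, we find a $t$ with
\[
\loss_{u_t}(x)\ge\frac12\Bigl(1-\frac{\ln(1/\beta)+\ln(7+2\ln\Delta)}{\ln\Delta-1}\Bigr).
\]
Compare this with $\OPT_{u_t}\le\alpha/(1+\alpha)=1/(2\rhobar)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
Lemma~\ref{lem:relaxlower} with $\beta=\Delta^{-\gamma}$, together with $c^*\ge1$, gives $c^*\ge\max\{1,(1-\gamma)\rhobar\}-o(1)$ uniformly in $n$. Conversely, for every $c\ge1$ with $c>(1-\gamma)\rhobar$, Lemmas~\ref{lem:sketchprivate} and~\ref{lem:boost} give a universally $c$-optimal, $\Delta^{-\gamma}$-differentially private mechanism for all large $\Delta$ and all $n$. If $\gamma>(1-\alpha)/(1+\alpha)$, then $(1-\gamma)\rhobar<1$ and we may take $c=1$.
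\end{proof}

\section{Future Directions}

Theorem~\ref{thm:main} identifies the best factor that holds for all database sizes. What is the best factor for a given small $n$? Against non-oblivious competitors, Propositions~\ref{prop:oblivious} and~\ref{prop:competitor} place the best factor between $\rho$ and $\rho/\alpha$; where does it lie? Theorem~\ref{thm:relax} is asymptotic in $\Delta$, and its construction has large constants. What budget restores factor $1$ when $\Delta=2$? Finally, our remaps rely on the results being linearly ordered, and we do not know an exact analog of $\rho$ for vector-valued queries.

\end{document}
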